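# Finite Termination for the Inverse Matrix $p$th Root Below the Paterson–Stockmeyer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $A$ has a single, positive eigenvalue and Jordan blocks of size at most $q$, then in exact arithmetic the inverse Newton iteration reaches $A^{-1/p}$ after $O(\log p\log q)$ matrix products. The Paterson–Stockmeyer method gives the bound $O(\sqrt q)$, which is independent of $p$. We reduce this to $O(\sqrt{q/\log\log q})$, uniformly in $p$, and obtain the same bound for the logarithm and the exponential. Thus $L$ products can match a constant times $L^2\log\log L$ Taylor coefficients of these functions, although they offer only about $L^2$ parameters. Conversely, if the scalar coefficients are restricted to short rational expressions in $p$, then $\Omega(\sqrt{q/\log q})$ products are necessary for all but $e^{2q}$ values of $p$. Under the same restriction, and with the same exceptions, the least number of matrix operations of all kinds is $\Theta(q/\log q)$. With arbitrary complex coefficients, stationary multiplication-only iterations of bounded size can terminate at a prescribed rate for only finitely many $p$.

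**Key words.** Matrix $p$th root, matrix logarithm, matrix exponential, Newton's method, finite termination, Paterson–Stockmeyer method, sieve, lower bound

**AMS subject classifications.** 65F60, 68Q17, 11N35

## 1. Introduction

The inverse Newton iteration computes $A^{-1/p}$ without solving any linear systems. Its coupled form, studied by Lakić [16], Iannazzo [12], and Guo and Higham [10], is

$$
\begin{aligned}
X_{k+1}&=X_k\Big(\frac{(p+1)I-M_k}{p}\Big), & X_0&=I,\\
M_{k+1}&=\Big(\frac{(p+1)I-M_k}{p}\Big)^{p}M_k, & M_0&=A.
\end{aligned}
\tag{1.1}
$$

Guo and Higham [10, Lem. 3.1] found that it can terminate. If $A$ has one positive eigenvalue, scaled to equal $1$, and no Jordan block larger than $q$, then $X_k=A^{-1/p}$ as soon as $2^k\ge q$. For $p\ge2$ the exact root is therefore obtained with $O(\log p\log q)$ matrix products. We ask how far the dependence on $p$ in this result can be removed.

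Throughout, arithmetic is exact. Except in Section 3.3 we assume that $A=I-N$ with $N^q=0$, so that for every $t\in\mathbb C$,

$$
A^{-t}=\sum_{n=0}^{q-1}\beta_n(t)N^n,\qquad \beta_n(t)=\frac{t(t+1)\cdots(t+n-1)}{n!}. \tag{1.2}
$$

The choices $t=1/p$ and $t=-1/p$ give the inverse principal root and the principal root.

The method of Paterson and Stockmeyer [17] evaluates (1.2) with $O(\sqrt q)$ products. They also showed that this order is optimal for a generic polynomial, because a scheme with $L$ products contains only $O(L^2)$ coefficients. Later schemes, such as those of Sastre [19], save products but do not change the order, and Jarlebring and Lorentzon [13] show that the polynomials computable with $L\ge3$ products form a set of dimension $L^2$. We know of no earlier bound $o(\sqrt q)$ for (1.2) that is uniform in $p$, or for the corresponding series of the logarithm or the exponential.

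In Section 2 we construct a change of variable, computed by (1.1) with small exponents, that removes most terms of the logarithmic series. In Section 3 we deduce that $O(\sqrt{q/\log\log q})$ products suffice for $A^{-t}$, $\log A$, and $e^N$. We also obtain a coupled iteration of order at least $(\log_2p)^2$ whose steps cost asymptotically the same as those of (1.1), and we treat matrices with several known eigenvalues. Section 4 contains two lower bounds. The first shows that, for programs with short coefficients and large $p$, our product count is optimal to within a factor $O(\sqrt{\log q})$. The second allows arbitrary coefficients and shows that the size of a stationary multiplication-only iteration that terminates like (1.1) must grow with $p$. Conclusions are given in Section 5.

Several ingredients are classical. Our change of variable is a finite version of the identity $e^u=\prod_{d\ge1}(1-u^d)^{-\mu(d)/d}$, where $\mu$ is the Möbius function; this identity underlies the Artin–Hasse exponential [14, Chap. IV]. Inverting the logarithm of a power series by Newton's method is due to Brent [5]. Costa and Harvey [7] gained a similar factor $\sqrt{\log\log}$ in integer factorization by omitting multiples of small primes from a baby-step giant-step computation.

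Finally, exact termination should be distinguished from approximation to a tolerance, for which very short computations are known [1], [3], [9]. Their length grows as the tolerance tends to zero, so they do not bound the cost of (1.2) in terms of $q$ alone.

## 2. A sparse series for the logarithm

We begin by fixing the model of computation. A *program with $L$ products* sets $y_{-1}=1$, $y_0=x$, and

$$
y_j=\Big(\sum_{i<j}a_{ji}y_i\Big)\Big(\sum_{i<j}b_{ji}y_i\Big),\quad j=1\colon L,\qquad y=\sum_{i\le L}c_iy_i. \tag{2.1}
$$

It *computes a power series $f$ to order $q$* if $y\equiv f \pmod{x^q}$. By considering a Jordan block of size $q$, we see that this is equivalent to $y(N)=f(N)$ for all matrices with $N^q=0$.

The *length* $W$ of a program is its number of nonzero coefficients. Products with an empty factor can be deleted, and then

$$
2L\le W\le L^2+4L+2<(L+2)^2. \tag{2.2}
$$

Up to a constant factor, $W$ is the total number of matrix additions, scalings, and products.

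A linear combination can be stored by multiplying it by $y_{-1}$. Hence one program can be applied to the output of another at a cost of $O(1)$ in length, with no new coefficient other than $1$. If $u$ has zero constant term, then a program for $f$ of order $q$, applied to $u$, gives $f(u)$ modulo $x^q$.

We denote by $\mathcal R_q$ the set of fractions $a/b$ with integers $|a|\le q$ and $1\le b\le q$. All constants implied by $O(\cdot)$ are absolute unless stated otherwise. The first lemma restates [10, Lem. 3.1].

**Lemma 2.1.** *For integers $d\ge1$ and $q\ge2$, the series $(1-x)^{-1/d}$ can be computed to order $q$ by a program of length $O(\log(2d)\log q)$ with coefficients $\pm1$, $(d+1)/d$, and $-1/d$.*

*Proof.* Apply (1.1) with $p=d$ and $A=1-x$, using binary powering. Then $M_k=X_k^d(1-x)$, and $R_k=1-M_k$ satisfies

$$R_{k+1}=1-(1-R_k)(1+R_k/d)^d.$$

The right-hand side is divisible by $R_k^2$, and $R_0=x$. So $X_k^d(1-x)\equiv1\pmod{x^q}$ when $2^k\ge q$. This congruence has only one solution modulo $x^q$ with constant term $1$. □

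Taking $d=1$, we can compute the reciprocal of any series with constant term $1$.

Write $\Lambda(x)=-\log(1-x)=\sum_{n\ge1}x^n/n$. Let $D\ge1$ and choose *weights* $w_d\in\{-1,0,1\}$, with $w_1=1$ and $w_d=0$ for $d>D$. Define

$$
\nu(n)=\sum_{d\mid n}w_d,\qquad S(u)=\sum_{n\ge1}\frac{\nu(n)}{n}u^n,\qquad E(u)=\prod_{d\le D}(1-u^d)^{-w_d/d}.
$$

Collecting powers of $u$ gives

$$
\log E(u)=\sum_{d\le D}\frac{w_d}{d}\sum_{j\ge1}\frac{u^{dj}}{j}=S(u). \tag{2.3}
$$

Since $S(u)=u+\cdots$, there is a unique series $u_*(x)$ with zero constant term such that

$$
S(u_*)=\Lambda(x),\qquad\text{or equivalently}\qquad (1-x)E(u_*)=1. \tag{2.4}
$$

For example, $w_1=1$ and $w_2=-1$ give Gregory's series $S(u)=u+u^3/3+u^5/5+\cdots$. Adding $w_3=-1$ and $w_6=1$ gives

$$
E(u)=\frac{(1-u^2)^{1/2}(1-u^3)^{1/3}}{(1-u)(1-u^6)^{1/6}},\qquad S(u)=u+\frac{u^5}5+\frac{u^7}7+\frac{u^{11}}{11}+\cdots.
$$

The first equation in (2.4) expresses the logarithm by a sparse series. The second is algebraic, and the next lemma shows that it is cheap to solve.

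**Lemma 2.2.** *If $1\le D<q$, then $u_*$ can be computed to order $q$ by a program of length $O(D\log^3q)$ with coefficients in $\mathcal R_q$.*

*Proof.* Consider the iteration

$$
u_{k+1}=u_k+\frac{1-(1-x)E(u_k)}{S'(u_k)},\qquad u_0=x, \tag{2.5}
$$

where, by (2.3),

$$
S'(u)=\sum_{d\le D}\frac{w_du^{d-1}}{1-u^d}.
$$

Each $u_k$ has zero constant term, so $S'(u_k)$ has constant term $1$. Put $e_k=u_k-u_*$. By (2.3), (2.4), and Taylor expansion in the ring of formal power series,

$$
(1-x)E(u_k)=\exp\big(S(u_k)-S(u_*)\big)\equiv1+S'(u_k)e_k \pmod{e_k^2}.
$$

Thus $e_{k+1}$ is divisible by $e_k^2$. Since $x$ divides $e_0$, it suffices to carry out $\lceil\log_2q\rceil$ steps modulo $x^q$.

One step requires the powers $u_k^d$ for $d\le D$, at most $D$ inverse roots $(1-u_k^d)^{-1/d}$, $O(D)$ reciprocals, and $O(D)$ further sums and products. By Lemma 2.1 its length is $O(D\log^2q)$ and its coefficients lie in $\mathcal R_q$. □

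We use two choices of weights. The first makes the nonzero terms of $S$ occur periodically, which the Paterson–Stockmeyer method can exploit. Here $\varphi$ is Euler's function.

**Lemma 2.3.** *Let $m\ge2$ and $\delta=\varphi(m)/m$. The polynomial*

$$
\sum_{n<q,\ \gcd(n,m)=1}\frac{u^n}{n}
$$

*can be evaluated from $u$ with at most $2\sqrt{\delta q}+2m$ products and coefficients in $\mathcal R_q$.*

*Proof.* Let $B$ be the least multiple of $m$ with $B\ge\sqrt{q/\delta}$. Form $u^2,\dots,u^m$. Using $u^{a+m}=u^au^m$, form all $u^a$ with $0<a<B$ and $\gcd(a,m)=1$; there are $\delta B$ of these. They include $u^{B-1}$, so one more product gives $u^B$. So far we have used at most $m+\delta B$ products.

Since $m$ divides $B$, we have $\gcd(iB+a,m)=\gcd(a,m)$. The polynomial therefore has the form $\sum_{0\le i<q/B}P_i\,(u^B)^i$, where each $P_i$ is a linear combination of stored powers with coefficients $1/n$, $n<q$. Horner's rule in $u^B$ takes at most $q/B$ products. Finally, $\delta B\le\sqrt{\delta q}+m$ and $q/B\le\sqrt{\delta q}$. □

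The second choice removes more terms but gives up the short period. We quote the following form of Brun's upper bound sieve. It is obtained from the fundamental lemma [8, Chap. 6] by sifting the primes below a fixed small power of $D$ and applying Mertens' theorem.

**Lemma 2.4.** *There is an absolute constant $C$ such that for every $D\ge2$ there are weights $w_d\in\{-1,0,1\}$, with $w_1=1$ and $w_d=0$ for $d>D$, satisfying*

$$
\nu(n)\ge0\quad\text{for all } n\ge1,\qquad \sum_{d\le D}\frac{w_d}{d}\le\frac{C}{\log D}.
$$

We can now bound the cost of the logarithm. We denote Euler's constant by $\gamma$.

**Theorem 2.5.** *For $q\ge16$, the series $\Lambda$ can be computed to order $q$, with coefficients in $\mathcal R_q$,*

(a) *by a program with at most $(2e^{-\gamma/2}+o(1))\sqrt{q/\log\log q}$ products, as $q\to\infty$;*

(b) *by a program of length $O(q/\log q)$ with $O(\sqrt q)$ products.*

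*Proof.* Take $D=q^{1/4}$. In both cases we compute $u_*$ by Lemma 2.2, with length $O(q^{1/4}\log^3q)$, and then sum the terms of $S(u_*)$ with $n<q$. By (2.4) the result is $\Lambda$ modulo $x^q$. The cost of $u_*$ is negligible in each of the stated bounds.

(a) Let $m=2\cdot3\cdot5\cdots z$ be the largest product of initial primes not exceeding $D$. Put $w_d=\mu(d)$ for $d\mid m$ and $w_d=0$ otherwise. Then $\nu(n)=1$ if $\gcd(n,m)=1$, and $\nu(n)=0$ otherwise. By Chebyshev's estimates $z$ lies between two positive constant multiples of $\log q$. Mertens' theorem (see [18] for both results) gives

$$
\frac{\varphi(m)}m=\prod_{\ell\le z,\ \ell\text{ prime}}\Big(1-\frac1\ell\Big)=\frac{e^{-\gamma}+o(1)}{\log\log q}.
$$

Now apply Lemma 2.3.

(b) Take the weights of Lemma 2.4. The $\nu(n)$ are nonnegative integers, so the number of $n\le q$ with $\nu(n)\ne0$ is at most

$$
\sum_{n\le q}\nu(n)=\sum_{d\le D}w_d\lfloor q/d\rfloor\le\frac{Cq}{\log D}+D=O\Big(\frac q{\log q}\Big).
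$$

Form $u_*,\dots,u_*^B$ with $B=\lceil\sqrt q\rceil$ and use Horner's rule in $u_*^B$. This takes $O(\sqrt q)$ products, and its length is $O(\sqrt q)$ plus the number of nonzero terms. Since $0\le\nu(n)\le n$, the coefficients $\nu(n)/n$ lie in $\mathcal R_q$. □

## 3. Algorithms for the $p$th root

### 3.1. One eigenvalue

We recover $A^{-t}=\exp(t\Lambda(N))$ by solving $\log X=t\Lambda(N)$ at increasing orders. Let $\Lambda_r$ denote the polynomial produced by either program of Theorem 2.5 for order $r$. For $r<16$ we use the Taylor polynomial.

**Algorithm 3.1.** *Given $t\in\mathbb C$ and $A=I-N$ with $N^q=0$, this algorithm computes $X=A^{-t}$.*

1. $V=t\,\Lambda_q(N)$
2. $X=I$
3. for $j=\lceil\log_2q\rceil-1:-1:0$
4. $\qquad q_j=\lceil q/2^j\rceil$
5. $\qquad X\leftarrow X\big(I+V+\Lambda_{q_j}(I-X)\big)$
6. end

**Theorem 3.2.** *Let $q\ge16$ and $t\in\mathbb C$. Each of $(1-x)^{-t}$, $\log(1-x)$, and $e^x$ can be computed to order $q$*

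(a) *by a program with $O(\sqrt{q/\log\log q})$ products;*

(b) *by a program of length $O(q/\log q)$ with $O(\sqrt q)$ products.*

*All coefficients lie in $\mathcal R_q$, except for one occurrence of $t$ in the programs for $(1-x)^{-t}$. In particular, the bounds for $A^{\pm1/p}$ do not depend on $p$.*

*Proof.* The logarithm is covered by Theorem 2.5. For the other two functions, run lines 2–6 of Algorithm 3.1 on series, with $V=t\Lambda_q(x)$ or $V=x$, respectively. It suffices to show that the output is $e^V$ modulo $x^q$.

Extend the definition of $q_j$ to $J=\lceil\log_2q\rceil$, so that $q_J=1$. Initially $X\equiv e^V\pmod{x^{q_J}}$. Suppose that before step $j$ we have $X=e^{V+\eta}$, with $\eta$ divisible by $x^{q_{j+1}}$. Since $\Lambda(1-X)=-V-\eta$ and $2q_{j+1}\ge q_j$, the new value of $X$ is congruent to

$$
e^Ve^\eta(1-\eta)\equiv e^V\pmod{x^{q_j}}.
$$

Correctness follows by induction, as $q_0=q$.

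For the cost in (a), the steps with $q_j\ge\max(16,\sqrt q)$ take $O(2^{-j/2}\sqrt{q/\log\log q})$ products each, and the remaining steps take $O(q^{1/4})$ in all. In (b) the corresponding lengths are $O(2^{-j}q/\log q)$ each and $O(\sqrt q)$ in all, and step $j$ takes $O(\sqrt{q_j})$ products. Summing over $j$ proves the bounds. □

Taking $q=\lfloor cL^2\log\log L\rfloor$ with $c$ small gives the following reformulation. It shows that counting parameters does not predict the attainable order of approximation for these functions, even to within a constant factor.

**Corollary 3.3.** *There are absolute constants $c>0$ and $L_0$ such that, for $L\ge L_0$, each function in Theorem 3.2 has a polynomial approximant that can be evaluated with $L$ products and matches its first $\lfloor cL^2\log\log L\rfloor$ Taylor coefficients.*

### 3.2. A coupled iteration

For fixed $p$ and large $q$, (1.1) remains cheaper than Algorithm 3.1. The two can be combined. Note that a step of (1.1) requires at least $\log_2(p+1)$ products, since $M_{k+1}$ has degree $p+1$ in $M_k$.

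**Corollary 3.4.** *Let $p\ge16$ and $\omega=\lceil(\log_2p)^2\rceil$. There is a polynomial $h$ such that the iteration*

$$
X_{k+1}=X_k\,h(I-M_k),\qquad M_{k+1}=h(I-M_k)^pM_k,\qquad X_0=I,\quad M_0=A,
$$

*takes $(1+o(1))\log_2p$ products per step as $p\to\infty$, and gives $X_k=A^{-1/p}$ whenever $(I-A)^q=0$ and $\omega^k\ge q$.*

*Proof.* Let $h$ be the polynomial of Theorem 3.2(a) for $t=1/p$ and order $\omega$. It is evaluated with $o(\log p)$ products. The $p$th power takes $(1+o(1))\log_2p$ products by Brauer's addition chain [4]. Since $1-h(x)^p(1-x)$ is divisible by $x^\omega$, the residual $R_{k+1}=I-M_{k+1}$ is divisible by $R_k^\omega$. We conclude as in Lemma 2.1. □

For large $q$ this reduces the product count of (1.1) by a factor of about $2\log_2\log_2p$. Most of that saving is already available by applying the Paterson–Stockmeyer method within the higher order iterations of [16] (compare [11]). At the stated cost per step, however, that approach gives only order $o(\log^2p)$.

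### 3.3. Several eigenvalues

If $A$ has $s$ distinct eigenvalues, then Hermite interpolation followed by the Paterson–Stockmeyer method takes $O(\sqrt{sq})$ products. Separating off the diagonalizable part by a standard quadratic iteration gives a smaller bound.

**Corollary 3.5.** *Let $A$ have $s$ distinct, known eigenvalues, none on the closed negative real axis, and Jordan blocks of size at most $q$, where $q\ge16$. Then $A^{\pm1/p}$ can be computed exactly with $O(\sqrt s\log q+\sqrt{q/\log\log q})$ products, using coefficients that depend on the eigenvalues and on $p$.*

*Proof.* Choose $g$ of degree less than $2s$ with $g(\lambda)=\lambda$ and $g'(\lambda)=0$ at each eigenvalue $\lambda$. Put $T_0=A$ and $T_{k+1}=g(T_k)$. On the generalized eigenspace for $\lambda$, the matrix $T_k-\lambda I$ is a polynomial multiple of $(A-\lambda I)^{2^k}$. After $\lceil\log_2q\rceil$ steps, each of $O(\sqrt s)$ products, we therefore have the diagonalizable part $T$ of $A$.

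The matrices $T^{-1}$ and $T^{\pm1/p}$ are polynomials in $T$ of degree less than $s$. Moreover $U=T^{-1}A$ satisfies $(I-U)^q=0$, and $A^{\pm1/p}=T^{\pm1/p}U^{\pm1/p}$. Apply Theorem 3.2(a) to $U$. □

## 4. Lower bounds

The weights of Section 2 cannot remove a term $u^\ell/\ell$ with $\ell>D$ prime. We now show that primes also obstruct other methods. The reason is that $\beta_\ell(t)$, as a polynomial in $t$, has $\ell$ in its denominator.

### 4.1. Programs with short coefficients

For an integer $H$, call a set $\mathcal C\subset\mathbb Q(t)$ *$H$-bounded* if it has at most $H$ members, each given in the form $f/g$ with $f,g\in\mathbb Z[t]$ of degree at most $H$ and with the content of $g$ at most $H$. (The content is the greatest common divisor of the coefficients.)

A program for a given $p$ is *over $\mathcal C$* if each nonzero coefficient equals $f(1/p)/g(1/p)$ for some member of $\mathcal C$ with $g(1/p)\ne0$. The structure of the program may depend on $p$ in any way. For $q\ge3$ the set

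$$\mathcal C_q=\mathcal R_q\cup\{t,-t,1+t\}$$

is $q^3$-bounded, and both (1.1) and Algorithm 3.1 are over $\mathcal C_q$.

We need Chebyshev's inequality in the form

$$
\prod_{\ell\le \xi,\ \ell\text{ prime}}\ell>e^{\xi/3},\qquad \xi\ge3. \tag{4.1}
$$

For $\xi\ge41$ the logarithm of the product exceeds $\xi(1-1/\log \xi)$ [18], and smaller $\xi$ are checked directly.

**Theorem 4.1.** *Let $H\ge q\ge3$ and let $\mathcal C$ be $H$-bounded. For all but at most $e^{2q}$ positive integers $p$, every program over $\mathcal C$ that computes $(1-x)^{-1/p}$ to order $q$ satisfies*

$$
W\ge\frac{q}{3\log H},\qquad L>\sqrt{\frac{q}{3\log H}}-2.
$$

*Proof.* By (2.2) it suffices to prove the bound on $W$. Let $K$ be the largest integer less than $q/(3\log H)$. If $K=0$ there is nothing to prove, so assume $K\ge1$. Then $H\ge q>3K$.

Replace each nonzero coefficient of a program by a member of $\mathcal C$ that represents it, and call the result a *formal program*. We count the formal programs of length at most $K$, and then bound the number of $p$ that each can serve.

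Such a program has $L\le K/2$ products. It is specified by a list of at most $K$ triples, each giving a linear form in (2.1), an index $i$, and a member of $\mathcal C$. There are at most $K+1<H$ choices for the form and at most $K/2+2\le H$ for the index. Allowing blank entries in the list, we obtain at most $H^{3K}$ formal programs.

Fix one of them. The product of the contents of its denominators is at most $H^K$. By (4.1) with $\xi=3K\log H$, some prime $\ell\le3K\log H<q$ divides none of these contents. All the coefficients of the program therefore belong to the ring

$$
\mathcal O_\ell=\{f/g:\ f,g\in\mathbb Z[t],\ g\not\equiv0 \pmod \ell\}.
$$

So does the coefficient $b(t)$ of $x^\ell$ in its output. But $\beta_\ell\notin\mathcal O_\ell$, since an identity

$$g(t)\,t(t+1)\cdots(t+\ell-1)=\ell!\,f(t)$$

forces $g\equiv0\pmod\ell$. Hence $b\ne\beta_\ell$. The program can be correct for $p$ only if $b(1/p)=\beta_\ell(1/p)$.

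Let $G$ be the product of the denominators in the program, so that $\deg G\le HK$. Every coefficient of the program can be written over $G$ with a numerator of degree at most $HK$. By induction in (2.1), each coefficient of $y_j$ can be written over $G^{a_j}$ with a numerator of degree at most $HKa_j$, where $a_0=0$ and $a_j=2(a_{j-1}+1)=2^{j+1}-2$. Thus $b=F/G^a$, with $a=2^{L+1}-1$ and $\deg F\le HKa$. The nonzero polynomial $F-G^a\beta_\ell$ has degree at most

$$
HKa+\ell\le HK2^{L+1}\le H^{K+2}\le H^{3K}.
$$

Each formal program therefore serves at most $H^{3K}$ values of $p$. Together they serve at most $H^{6K}<e^{2q}$ values. □

Combining Theorems 3.2 and 4.1 gives the next result.

**Corollary 4.2.** *Fix an integer $c\ge3$. Let $q\ge16$ and let $\mathcal C\supseteq\mathcal C_q$ be $q^c$-bounded. For all but at most $e^{2q}$ values of $p$, the least length $W_*$ and the least number of products $L_*$ among programs over $\mathcal C$ that compute $(1-x)^{-1/p}$ to order $q$ satisfy*

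$$
W_*=\Theta\Big(\frac q{\log q}\Big),\qquad \sqrt{\frac{q}{3c\log q}}-2<L_*=O\Big(\sqrt{\frac q{\log\log q}}\Big),
$$

*where the implied constants depend only on $c$.*

At least one $p$ with $2\le p\le e^{2q}+2$ is not exceptional. It follows that for these programs the bound $O(\log p\log q)$ of (1.1) cannot be replaced by $O\big((\log p)^a(\log q)^b\big)$ for any $a<1/2$ and any $b$.

The restriction on the coefficients is essential for the bound on the length. If multiplication by $1/q!$ is allowed, then the method of Chudnovsky and Chudnovsky [6] for linear recurrences evaluates (1.2) in $q^{1/2+o(1)}$ operations of all kinds. It does not reduce the number of products below the order $\sqrt q$.

### 4.2. Stationary iterations

We now allow arbitrary complex coefficients, but require the same step to be repeated. A *stationary iteration of size $r$* has the form

$$
z_0=\Gamma(x),\qquad z_{k+1}=\Phi(z_k),
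$$

where $\Gamma:\mathbb C\to\mathbb C^r$ and $\Phi:\mathbb C^r\to\mathbb C^r$ are polynomial maps of degree at most $2^r$. This includes every multiplication-only iteration with fixed coefficients that couples $r$ matrices and uses at most $r$ products in its initialization and in each step.

Kung [15] obtained a bound logarithmic in the degree for scalar iterations that converge to an algebraic number and use only earlier approximations to it. The next result is qualitative, but it places no condition on what the auxiliary sequences represent.

**Theorem 4.3.** *Fix $r$ and any function $k:\mathbb N\to\mathbb N$. There are only finitely many $p$ for which some stationary iteration of size $r$, with complex coefficients depending on $p$, has the following property: for every $q$, the first component of $z_{k(q)}$ equals $(1-x)^{-1/p}$ modulo $x^q$.*

*Proof.* Replace $1/p$ by a variable $t$ and let $v$ be the vector of coefficients of $\Gamma$ and $\Phi$. The stated property is a family of polynomial equations in $(v,t)$, so it defines an algebraic set. By Chevalley's theorem, the projection of this set on the $t$-axis is finite or has finite complement. If infinitely many $p$ occur, the projection therefore contains a transcendental number $\tau$.

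Choose $v$ corresponding to $\tau$, and let $\mathcal A\subset\mathbb C$ be the ring generated by $\tau$ and the entries of $v$. Every $z_k$ has coefficients in $\mathcal A$, so $\beta_n(\tau)\in\mathcal A$ for all $n$.

The domain $\mathcal A$ is finitely generated over the polynomial ring $\mathbb Z[\tau]$. By [2, Prop. 5.23], there is a nonzero $f\in\mathbb Z[\tau]$ such that every homomorphism from $\mathbb Z[\tau]$ to an algebraically closed field that does not annihilate $f$ extends to $\mathcal A$. Choose a prime $\ell$ with $f\not\equiv0\pmod\ell$, and then choose $a\in\overline{\mathbb F}_\ell\setminus\mathbb F_\ell$ with $f(a)\ne0$. Extend $\tau\mapsto a$ to $\mathcal A$ and apply this homomorphism to

$$
\ell!\,\beta_\ell(\tau)=\tau(\tau+1)\cdots(\tau+\ell-1).
$$

The left-hand side maps to zero. The right-hand side does not, because $a\notin\mathbb F_\ell$. This is a contradiction. □

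The choice $k(q)=\lceil\log_2q\rceil$ is the termination property of (1.1). For general $k$ the exclusion of division is necessary. Indeed, summing (1.2) term by term, with a counter $n$ and a division by $n+1$, is a rational iteration of fixed size that works for every $p$ with $k(q)=q$.

## 5. Conclusions

For a matrix with one eigenvalue, the exact $p$th root, logarithm, and exponential need asymptotically fewer products than a generic polynomial of the same degree. For programs with short coefficients, the worst case over $p$ is $q^{1/2+o(1)}$ products and $\Theta(q/\log q)$ operations of all kinds. Within that class, therefore, the logarithmic dependence on $q$ in the Guo–Higham termination result cannot be had uniformly in $p$.

The results are asymptotic. The saving grows very slowly, we have not analyzed rounding errors, and we do not propose Algorithm 3.1 for practical use. Two questions remain open. One is to close the gap of $\sqrt{\log q/\log\log q}$ in Corollary 4.2. The other is whether $q^{1/2-o(1)}$ products are necessary, in the worst case over $p$, for programs with unrestricted coefficients. For these we know only the degree bound $L\ge\log_2(q-1)$.
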